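# Unlabelled Sensing with Priors: How Many Known Correspondences Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector in $\mathbb R^d$ is observed through Gaussian linear measurements. Of these, $m<d$ have known correspondences, and $p>d$ undergo an unknown permutation that moves at most $k$ entries. We locate the threshold for $m$, for every $k$ and up to logarithmic factors:
$$d-m\approx d^{1/3}\Big(1+\frac{(p-k)^2}{p}\Big)^{2/3}.$$
When $d-m$ is below this value, a polynomial-time algorithm recovers the vector stably, and exactly in the absence of noise. In particular, $d-cd^{1/3}$ known correspondences suffice when all the other measurements are shuffled. Above this value we prove two converses. No estimator, whatever its running time, has the same stability. Even without noise, estimators of low coordinate degree gain asymptotically nothing from the permuted measurements.

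## I. Introduction

Least squares needs to know which row of the sensing matrix produced which measurement. In point matching, record linkage and sensor networks, this pairing is often damaged. Estimating a vector from permuted measurements is called unlabelled sensing [1].

Identifiability is well understood. Without noise, $2d$ generic measurements determine every vector in $\mathbb R^d$ [1], and $d+1$ determine a generic one [2]. Noise thresholds for recovery and detection are studied in [3], [4], [5].

Computation is harder. When every entry may be permuted, the known efficient methods need either a low dimension [2], [5] or lattice reduction, which is extremely sensitive to noise [6]. Low-degree polynomials fail even at detection [7]. When many pairs survive, the mismatches can be treated as outliers [8], [9]. For a related model with oblivious outliers, [10] gives a statistical-query lower bound.

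Sresth, Rajwade and Mulleti [11] introduced a further resource: $m<d$ correspondences supplied by an expert. They asked how best to use it, and stated an error bound for an $\ell_1$-penalized estimator under the condition $k\le c(p-d)/\log(p/k)$ of [8]. That condition does not involve $m$, and $m$ enters their bound only through the total $m+p$. Likelihood inference from a small matched sample and a large unmatched one is studied in [12]. A basic question remains: how many known correspondences make up for a given amount of shuffling?

We answer this question over the whole range $0\le k\le p$. The answer depends on one ratio,
$$\Gamma=\frac{(d-m)^{3/2}}{\sqrt d\,\big(1+(p-k)^2/p\big)}.\tag{1}$$
If $\Gamma$ is small, an efficient algorithm recovers the vector stably (Theorem 1). If $\Gamma$ is large, that guarantee is impossible for every estimator (Theorem 2), and a broad class of estimators fails even at zero noise (Theorem 3).

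Several ingredients come from earlier work. The algorithm is a variant of kernel correlation for point registration [13]. Starting from an underdetermined labelled system appears in [14]. Comparing unordered samples at a resolution matched to their discrepancy is the idea behind degree profiles [15], and [5] applies it over an exponentially large net. Our estimator class follows the low-degree approach to estimation [16] and its coordinate-degree version [17]. Moment matching as a route to lower bounds is familiar from [18], and we factor Gaussian noise through a discrete Gaussian as in [19].

Section II gives the model and the algorithm, and Section III states the guarantees. Section IV applies them to the cost of manual annotation. All proofs are in the Appendix.

## II. Problem Formulation

As in [11], we observe $\boldsymbol A_1\in\mathbb R^{m\times d}$, $\boldsymbol A_2\in\mathbb R^{p\times d}$ and
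$$\boldsymbol y_1=\boldsymbol A_1\boldsymbol x_0+\boldsymbol\epsilon_1,\qquad \boldsymbol y_2=\boldsymbol P_2\boldsymbol A_2\boldsymbol x_0+\boldsymbol\epsilon_2 .$$
The vector $\boldsymbol x_0$ and the permutation matrix $\boldsymbol P_2$ are unknown, and do not depend on the matrices or the noise. The assumptions are these.

- **(A1)** The entries of $\boldsymbol A_1,\boldsymbol A_2$ are independent $\mathcal N(0,1)$ variables.
- **(A2)** The noise entries are independent $\mathcal N(0,\sigma^2)$ variables, independent of the matrices.
- **(A3)** $0\le m<d$.
- **(A4)** $p>d$, and $\boldsymbol P_2$ moves at most $k$ entries. Any $k\le p$ is allowed.

The parameters $\sigma$ and $k$ are known. We fix the scale by assuming $1/4\le\|\boldsymbol x_0\|\le2$ and $\sigma\le1$. Whenever $\sigma\le\|\boldsymbol x_0\|$, this can be arranged by dividing the responses by the smallest power of two above $\|\boldsymbol y_2\|/\sqrt p$. With high probability that divisor takes one of two deterministic values.

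Throughout, $c,C$ and the constants in $O(\cdot)$ are positive and absolute. Put
$$r=d-m,\qquad f=p-k,\qquad \Lambda=1+f^2/p,$$
so that $\Gamma=r^{3/2}/(\sqrt d\,\Lambda)$. Let $a_i$ be the rows of $\boldsymbol A_2$, let $y_j$ be the entries of $\boldsymbol y_2$, and let $\Pi$ project onto $\ker\boldsymbol A_1$.

The following count motivates (1). The known correspondences leave $r$ unknowns and an error of about $\tau=\sqrt{r/d}$. At this accuracy, the unordered responses can be compared with their predictions in about $1/\tau$ windows, and each window gives one nearly linear equation. The $f$ surviving pairs compete with about $p\tau$ accidental near-matches, and are worth about $f^2/(p\tau)$ further equations. Thus $\Gamma$ is the ratio of unknowns to usable equations.

To extract these equations we use the band-pass kernel
$$\psi(t)=\frac14\int_1^3\sin(\omega t)\,d\omega,\qquad \psi_h(t)=h\,\psi(t/h).$$
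Row $i$ is compared with the responses indexed by $\mathcal J_i$, where $\mathcal J_i=\{1,\dots,p\}$ if $f\le\sqrt p$, and $\mathcal J_i=\{i\}$ otherwise. Let $K_0$ be a large absolute constant.

**Algorithm.**

1. Put each row independently into one of the batches $S_0,S_1,\dots$, choosing $S_t$ with probability $\theta_t=1/((t+1)(t+2))$.
2. Set $\tau_1=4\min\{\sqrt{r/d},\,1/\log p\}$. If $\sqrt{r/d}\le1/\log p$, set $\hat x_1=\boldsymbol A_1^\dagger\boldsymbol y_1$. Otherwise set $\hat x_1=\boldsymbol A_1^\dagger\boldsymbol y_1+\hat\rho\,\Pi b/\|b\|$, where $b=\sum_{i\in S_0}y_ia_i$ and $\hat\rho^2=(\|\boldsymbol y_2\|^2/p-\sigma^2)_+$.
3. While $\tau_t\ge\tau_*:=\max\{2\sigma\sqrt{d/r},\,p^{-5}\}$, compute
$$G_t=\Pi\sum_{i\in S_t}a_i\sum_{j\in\mathcal J_i}\psi_{K_0\tau_t}(y_j-a_i^{\mathrm T}\hat x_t),\tag{2}$$
and set $\hat x_{t+1}=\hat x_t+\frac{\tau_t}{4}G_t/\|G_t\|$ and $\tau_{t+1}=7\tau_t/8$.
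4. Return the last iterate $\tilde{\boldsymbol x}$.

The cost is $O(p^2+d^3)$ arithmetic operations and kernel evaluations.

## III. Theoretical Guarantees

**Theorem 1 (recovery).** *Under (A1)–(A4), with probability at least*
$$1-C\Big(\Gamma+\frac{r\log^3p}{\sqrt{d\Lambda}}+e^{-cr}\Big),\tag{3}$$
*the output satisfies*
$$\|\tilde{\boldsymbol x}-\boldsymbol x_0\|\le4\sigma\sqrt{d/r}+2p^{-5}.\tag{4}$$
*If $\sigma\le p^{-6}$, then with the same probability, matching $\boldsymbol A_2\tilde{\boldsymbol x}$ to $\boldsymbol y_2$ in sorted order recovers $\boldsymbol P_2$. For $\sigma=0$, least squares then returns $\boldsymbol x_0$ exactly.*

For the converses, let $\boldsymbol x_0$ be uniform on the unit sphere and define
$$\mathcal E(\hat x)=\max_{\boldsymbol P_2}\ \mathbb E\|\Pi(\hat x-\boldsymbol x_0)\|^2,$$
where the maximum is over the permutations allowed by (A4). This is at most the worst-case mean squared error. The estimator $\boldsymbol A_1^\dagger\boldsymbol y_1$, which discards $\boldsymbol y_2$, has $\mathcal E=r/d$.

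**Theorem 2 (all estimators).** *If $\Gamma\ge\log^4p$ and $\sigma\ge\sigma_*:=\Lambda\log^4p/\sqrt{rd}$, then every estimator satisfies*
$$\mathcal E(\hat x)\ge\Big(1-\frac C{\log p}\Big)\frac rd .$$

For an integer $D\ge1$, call an estimator *$D$-local* if
$$\hat x=\sum_{I\subseteq\{1,\dots,p\},\ |I|\le D}g_I\big((a_i)_{i\in I};\boldsymbol A_1,\boldsymbol y_1,\boldsymbol y_2\big).$$
Here the $g_I$ are arbitrary measurable functions such that $\mathbb E\|g_I\|^4\le p^{4D}$ for every fixed $(\boldsymbol A_1,\boldsymbol y_1,\boldsymbol y_2)$, the expectation being over standard Gaussian rows. Each term sees only $D$ rows of $\boldsymbol A_2$, but may use all the remaining data in any way.

**Theorem 3 (local estimators).** *If $\sigma=0$ and $\Gamma\ge(D\log p)^{20}$, then every $D$-local estimator satisfies*
$$\mathcal E(\hat x)\ge\Big(1-\frac C{D\log p}\Big)\frac rd .$$

We make five observations.

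1. **The bounds meet at $\Gamma\approx1$.** The middle term of (3) equals $\sqrt\Gamma\,(r/d)^{1/4}\log^3p$. For $r\to\infty$, the condition $\Gamma=o(\log^{-6}p)$ therefore suffices. If $r\le d/\log^{12}p$, then $\Gamma=o(1)$ suffices. A small $r$ can always be increased by discarding known correspondences.

2. **The range of Theorem 1 is optimal among all estimators, up to logarithms.** Suppose $\Gamma/\log^4p\to\infty$. At $\sigma=\sigma_*$, the right side of (4) is $o(\sqrt{r/d})$. If some estimator met (4) with probability $0.9$, clipping $\Pi\hat x$ to norm $\sqrt{r/d}$ would give $\mathcal E\le(0.4+o(1))r/d$. This contradicts Theorem 2. We do not claim that the noise factor in (4) is optimal below the threshold.

3. **At zero noise the barrier is computational.** There $\boldsymbol x_0$ is identifiable [2]. Yet if $\Gamma\ge d^{\varepsilon}$ and $p$ is polynomial in $d$, Theorem 3 applies with $D$ a power of $d$. It covers degree-$D$ polynomials with coefficients up to $p^D$. These are $O(D)$-local once set to zero on the negligible event that an entry of $(\boldsymbol A_1,\boldsymbol y_1,\boldsymbol y_2)$ exceeds $p$. The theorem does not cover every polynomial-time algorithm, and in particular it does not cover lattice reduction.

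4. **Local estimators succeed on the other side.** When $\hat x_1=\boldsymbol A_1^\dagger\boldsymbol y_1$, the vector $G_1$ is a sum of one-row terms. Below the threshold, Lemma 1 shows that adding a suitable multiple of it already halves the error.

5. **The assumption $p>d$ is not needed for recovery.** Its necessity was questioned in [11]. For $k=p\le d$, our proof gives (4) with failure probability $C(r^{3/2}/\sqrt d+r\log^3p/p+e^{-cr})$. Hence $d-cd^{1/3}$ labelled and $Cd^{1/3}\log^3d$ fully shuffled measurements suffice.

## IV. Application to Manual Annotation

Suppose an automatic matcher leaves $f$ of its $p$ pairs correct, and an expert labels $m$ further pairs. In the Gaussian model, the theorems tell us how many labels are saved relative to the $d$ that least squares would need. For $p=2d$, up to logarithmic factors:

| Correct automatic pairs $f$ | Labels saved, $d-m$ |
|---|---|
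| from $0$ to $d^{1/2}$ | $d^{1/3}$ |
| $d^{5/8}$ | $d^{1/2}$ |
| $d^{3/4}$ | $d^{2/3}$ |
| $d$ | $d$ |

Equivalently, when $d-m\gg d^{1/3}$, the matcher must supply about
$$f\approx\sqrt{pd}\,(1-m/d)^{3/4}$$
correct pairs. At $m=0$ this agrees with the sample size $d/(f/p)^2$ of efficient regression with oblivious outliers; see [10]. Even $m=d/2$ labels leave the order of this requirement unchanged. It falls quickly as $m$ approaches $d$, and disappears at $d-m\approx d^{1/3}$.

## V. Conclusion

Known correspondences reduce both the number of unknowns and the scale at which responses can be compared. Together these effects give the threshold $(d-m)^3\approx d\,(1+(p-k)^2/p)^2$. An efficient algorithm reaches it. Up to logarithms, it limits the guarantee (4) for all estimators, and noiseless recovery for local ones. The logarithmic gaps and non-Gaussian designs remain open.

## Appendix

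We write $x=\boldsymbol x_0$ and $y=\boldsymbol y_2$. Let $\pi(i)$ be the position in $y$ of the response of row $i$, and let $u_\pi=(u_{\pi(i)})_i$. By enlarging $C$, we may assume that $p$ and $r$ exceed any fixed constant. Lemmas 1–6 follow the proofs of the theorems.

### A. Proof of Theorem 1

Let $\delta=r\log^3p/\sqrt{d\Lambda}$. Then $\delta\ge\log^3p/(2p)$, and we may assume $\delta\le1/2$. Except with probability $Ce^{-cr}$,
$$\|\Pi x\|\le4\sqrt{r/d},\qquad\|\boldsymbol A_1^\dagger\boldsymbol\epsilon_1\|\le2\sigma\sqrt{d/r}.\tag{5}$$
Indeed, $\Pi$ is a uniformly random projection of rank $r$, and $\|\boldsymbol A_1^\dagger\boldsymbol\epsilon_1\|^2$ is distributed as $\sigma^2\chi^2_m/\chi^2_{r+1}$. Every iterate satisfies
$$x-\hat x_t=\Pi(x-\hat x_t)-\boldsymbol A_1^\dagger\boldsymbol\epsilon_1.\tag{6}$$
We show by induction that $\|\Pi(x-\hat x_t)\|\le\tau_t$.

Call a pair $(i,j)$ with $j\in\mathcal J_i$ *true* if $j=\pi(i)$, and *false* otherwise. Put $n_*=p$ if $f\le\sqrt p$, and $n_*=f$ otherwise. There are at least $n_*$ true pairs and at most $2n_*^2/\Lambda$ false pairs. Also $n_*^2\ge d\Lambda/2$.

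The algorithm uses $O(\log p)$ batches. By Chebyshev's inequality, each of these batches $S_t$ contains at least $\theta_tn_*/2$ true pairs, except with total probability $C\log^3p/n_*\le C\delta$. Condition on such batches.

*Initialization.* If $\sqrt{r/d}\le1/\log p$, use (5). Otherwise $d\log^2p/\Lambda\le\delta^2$, which forces $f>\sqrt p$. Then $\mathbb Eb=n_0x$, where $n_0\ge f/4$ counts the fixed points in $S_0$. Each summand of $b$ has second moment $O(d)$ and is independent of all but two others. Hence
$$\mathbb E\|b/n_0-x\|^2\le Cdp/f^2\le Cd/\Lambda .$$
Also $\mathbb E(\hat\rho-\|x\|)^2\le C/p$. Except with probability $C\delta$, therefore,
$$\|\Pi(x-\hat x_1)\|\le\big|\hat\rho-\|x\|\big|+2\|b/n_0-x\|\le3/\log p\le\tau_1 .$$

*Iteration.* Let $e=\Pi(x-\hat x_t)$, with $\|e\|\le\tau_t$ and $\tau_t\ge\tau_*$. By (5) and (6), $\|x-\hat x_t\|\le2\tau_t$. Outside the exceptional event of Lemma 1, a positive multiple of $G_t$ is within $\tau_t/8$ of $e$.

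If $\|e\|\le\tau_t/2$, the next projected error is at most $3\tau_t/4$. Otherwise the unit vectors along $G_t$ and $e$ differ by at most $1/2$. The next projected error is then at most $\|e\|-\tau_t/4+\tau_t/8\le\tau_{t+1}$. The exceptional probabilities sum to at most
$$C\sum_t\Big(\frac r{\theta_tn_*}+\frac{r\tau_t}{\theta_t^2\Lambda}\Big)\le C\Big(\frac{r\log^3p}{n_*}+\Gamma\Big)\le C(\delta+\Gamma).$$
At termination, (5) and (6) bound the error by $2\tau_*$. This proves (4).

*Sorting.* Let $\sigma\le p^{-6}$. Except with probability $C/p$, we have $\|\boldsymbol A_2\|\le3\sqrt p$, all noise entries are smaller than $p^{-4}$ in modulus, and the entries of $\boldsymbol A_2x$ are $3p^{-4}$-separated. Then $\boldsymbol A_2\tilde{\boldsymbol x}$, $\boldsymbol A_2x$ and $y_\pi$ have the same ordering.

Finally, suppose $k=p\le d$ and $r^3\le d$. Then $\sqrt{r/d}\le1/\log p$, and the proof of (4) applies with $n_*=p$ and with $r\log^3p/p$ in place of $\delta$. This gives observation 5. ∎

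### B. The random permutation used in both converses

Let $R_1=\{1,\dots,\lfloor p/3\rfloor\}$, let $R_2$ be its complement, and put $\lambda=8\max\{f,\sqrt p\}$. Since $\Lambda\le p/\Gamma$, under either converse we have
$$p\le\lambda^2\le64\Lambda p,\qquad\lambda\le|R_1|,\qquad r\ge\Gamma .$$
Consider the permutations with $\pi(i)\in\{i\}\cup R_2$ for every $i\in R_1$, and write $F=\{i\in R_1:\pi(i)=i\}$. Draw $\pi$ among them with probability proportional to $\lambda^{|F|}$. By Lemma 2, it satisfies (A4) except with probability $2e^{-\sqrt p/4}$.

### C. Proof of Theorem 2

An estimator can add noise itself, so take $\sigma=\sigma_*$. Then $1/p\le\sigma\le r/d$. We may clip $\Pi\hat x$ to the unit ball. The loss is then bounded, so it suffices to bound the Bayes risk under the permutation of Appendix B.

*Step 1: additional information.* Order the eigenvectors of $\boldsymbol A_1^{\mathrm T}\boldsymbol A_1$ by increasing eigenvalue. Let $E_0=\ker\boldsymbol A_1$ and $J=\lfloor\log_2(d/r)\rfloor$. For $1\le j\le J$, let $E_j$ be the span of the eigenvectors with indices in $(2^{j-1}r,2^jr]$. Let $x^{(j)}$ be the component of $x$ in $E_j$.

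For $l\le d/2$, the $l$-th smallest singular value of a $d\times d$ standard Gaussian matrix is at most $Cl/\sqrt d$, except with probability $Ce^{-cl^2}$ [20]. For larger $l$, the operator norm gives the same bound except with probability $Ce^{-cd}$. Deleting rows only decreases singular values. So, except with probability $Ce^{-cr}$, the norm of $\boldsymbol A_1$ on each $E_j$ is at most $C2^jr/\sqrt d$.

On this event, $\boldsymbol y_1$ can be simulated from the component of $x$ outside $\bigoplus_jE_j$ and the observations
$$\mu_j=x^{(j)}+\sqrt{v_j}\,\zeta_j,\qquad v_j=\frac{c\sigma^2d}{4^jr^2}\le\frac1d,\qquad1\le j\le J,$$
where the $\zeta_j$ are independent standard Gaussians in $E_j$. Give the estimator these quantities in place of $\boldsymbol y_1$. Also reveal all the $\|x^{(j)}\|$ and $\langle x^{(j)},\mu_j\rangle$.

By rotational invariance, given this information,
$$x=\mu+\sum_{j=0}^Js_j\omega_j .$$
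The $\omega_j$ are independent and uniform on the unit spheres of $E_0'=E_0$ and $E_j'=E_j\cap\mu_j^\perp$. The $s_j$ and $\mu$ are known, and $\mu$ is orthogonal to every $E'_j$.

For $j\ge1$ we have $s_j^2=v_j\|x^{(j)}\|^2\|\zeta_j^\perp\|^2/\|\mu_j\|^2$, where $\zeta_j^\perp$ is the part of $\zeta_j$ orthogonal to $x^{(j)}$. Chi-square concentration gives $s_j^2\ge c2^jrv_j$ for all $j\geq 1$, except with probability $Ce^{-cr}$. Consequently
$$\bar s_j^2:=\sigma^2+\sum_{l>j}s_l^2\ge\frac{c\sigma^2d}{2^jr},\qquad0\le j\le J.\tag{7}$$
For $j=J$ this uses $2^Jr>d/2$. From now on, condition on revealed information satisfying (7).

*Step 2: revealing the design one block at a time.* Let $B_j$ be the restriction of $\boldsymbol A_2$ to $E'_j$. Put
$$u_{-1}=\boldsymbol A_2\mu,\qquad u_j=u_{j-1}+s_jB_j\omega_j,\qquad\mathcal D_j=(u_{-1},B_0,\dots,B_j).$$
The rest of $\boldsymbol A_2$ is independent of these variables, of the $\omega_j$ and of $y$. The chain rule for mutual information gives
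$$I(\omega_0;y\mid\mathcal D_j)\le I(\omega_0;y\mid\mathcal D_{j-1})+I(B_j;y\mid\mathcal D_{j-1},\omega_0).$$
The matrix $B_j$ is independent of $(\mathcal D_{j-1},\omega_0,\dots,\omega_{j-1})$. Conditioning on all of these can only increase the last term, and turns it into $I(B_j;y\mid u_{j-1})$.

Let $\iota_j=\log[P(y\mid u_j)/P(y\mid u_{j-1})]$, a log ratio of conditional densities. The vector $y_\pi$ is $u_j$ plus independent Gaussian noise of variance $\bar s_j^2$. Lemma 3 and (7) give
$$\mathbb E(\iota_j)_+^2\le C\Lambda^2\log^6p/\bar s_j^2\le C2^jr^2/\log^2p .$$
In particular, $I(\omega_0;y\mid\mathcal D_0)\le\mathbb E\iota_0\le Cr/\log p$.

Given $(y,u_{j-1})$, the pair $(B_j,\omega_j)$ has density $e^{\iota_j}$ relative to its prior. This density is a function of $B_j\omega_j$. Lemma 4, with dimension $2^{j-1}r-1$, yields
$$I(B_j;y\mid u_{j-1})\le C+Cr/\log^2p .$$
Summing over $j\le J\le\log_2p$, we obtain $I(\omega_0;y,\boldsymbol A_2)\le Cr/\log p$.

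*Step 3: the risk.* A uniform unit vector in $\mathbb R^r$ satisfies $\mathbb Ee^{\langle t,\omega_0\rangle}\le e^{\|t\|^2/(2r)}$. By the variational formula for relative entropy, a law with mean $v$ has divergence at least $r\|v\|^2/2$ from the uniform law. Hence
$$\mathbb E\big\|\mathbb E[\omega_0\mid y,\boldsymbol A_2]\big\|^2\le C/\log p .$$
The conditional Bayes risk for $\Pi x=s_0\omega_0$ is thus at least $s_0^2(1-C/\log p)$. Finally, $\mathbb Es_0^2=r/d$, and all the exceptional probabilities are $O(p^{-3})$. ∎

### D. Proof of Theorem 3

Put $L=D\log p$. Condition on $(\boldsymbol A_1,\boldsymbol y_1)$. Then $w=\Pi x$ is uniform on a sphere of known radius $s$ in $\ker\boldsymbol A_1$. Assume $s^2\ge r/(2d)$, which fails with probability at most $e^{-cr}$.

For arbitrary $y,z\in\mathbb R^p$, let $\mathcal R(y,z)$ be the mean of $\|\Pi\hat x-w\|^2$ when the estimator receives the responses $y$ and the rows
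$$a_i=z_ix+(I-xx^{\mathrm T})\tilde a_i,\tag{8}$$
with independent standard Gaussian $\tilde a_i$. The Bayes risk is $\mathbb E\mathcal R(y,y_\pi)$, where $y$ is standard Gaussian and independent of $\pi$.

Let $\mathbb Q$ be the law under which $y$ and $z$ are independent standard Gaussians. Under $\mathbb Q$, the estimator is independent of $w$. By the spherical cap bound, its loss is below $(1-1/L)s^2$ with probability at most $e^{-r/(2L)}$. On the set
$$\mathcal B=\{(y,z):\mathcal R(y,z)\le(1-2/L)s^2\},$$
that event has conditional probability at least $1/L$. Therefore
$$\mathbb Q(\mathcal B)\le Le^{-r/(2L)}.\tag{9}$$
We will replace $y_\pi$ by a vector $\tilde z$ that gives almost the same risk, but is close enough to independent of $y$ for (9) to be useful.

*Step 1: bins.* Put $T=3\sqrt{\log p}$ and $M=L^4$. Divide $[-T,T]$ into equal bins of length between $s/(2M)$ and $s/M$. The *label* of a number is its bin, with one extra label for the outside. There are $H\le L^5/s$ labels. Let $q_b\le1/(2M)$ be the Gaussian mass of bin $b$, and let $\nu_b$ be the Gaussian law conditioned on that bin.

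Let $\xi$ be the label vector of $y$. Given $(\xi,\xi_\pi)$, the permutation is independent of $y$, and the entries of $y$ are independent with their bin laws.

Let $\mathcal T$ be the event $y\in[-T,T]^p$. On $\mathcal T$, Lemma 5 gives a polynomial $\Psi$ of degree at most $\ell=O(L)$ such that
$$|\mathcal R(y,\cdot)-\Psi|\le p^{-3},\qquad|\Psi|\le e^{O(L)}$$
on the cube with labels $\xi_\pi$. It depends only on $y$ and $\xi_\pi$.

For a group of entries in one bin, rescale the bin to $[-1,1]$ and round the first $\ell$ power sums of the entries down to multiples of $e^{-L^3}$. Call the result the *summary* of the group. It takes at most $e^{L^5}$ values. To *refresh* the group is to replace it by an i.i.d. sample from $\nu_b$, conditioned on having the same summary.

Let $\Phi_b$ be the vector of orthonormal polynomials of degree at most $\ell$ for $\nu_b$. The density of $\nu_b$ is at least half the uniform density on its bin. The Legendre expansion therefore gives $\|\Phi_b\|^2\le\kappa:=2(\ell+1)^2$ on the bin.

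Call $i\in R_1$ a *candidate* in bin $b$ if $\xi_i=\xi_{\pi(i)}=b$, and let $\mathcal C_b$ be the set of these rows. Every member of $F$ is a candidate. Call a bin *dense* if $pq_b\ge M\lambda$, and call its candidates *active*.

*Step 2: construction of $\tilde z$.* On $\mathcal T$, perform three operations.

**(a)** In each bin, refresh the group of entries $y_j$ with $j\in R_2$. Call the resulting vector $y'$.

**(b)** Assign each position $j\in R_2\setminus\pi(R_1)$ independently to a uniformly chosen active candidate in its bin, if there is one. The *pool* $Y_i$ of an active candidate consists of its assigned positions, together with $\pi(i)$ if $\pi(i)\ne i$. The pools are disjoint. Let $\mathcal G$ record $y$, $y'$, both label vectors, the pools, and $\pi$ on the inactive rows of $R_1$.

Given $\mathcal G$, each active row picks $\pi(i)\in\{i\}\cup Y_i$. Picking $i$ multiplies the prior weight by $\lambda$. It also leaves one more position to be assigned at random, which contributes a factor $1/|\mathcal C_b|$. The number of label-compatible completions on $R_2$ does not depend on the picks. So the picks are conditionally independent: row $i$ picks itself with probability
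$$\beta_i=\frac\lambda{\lambda+|\mathcal C_b||Y_i|},$$
and otherwise picks uniformly from $Y_i$. The completion on $R_2$ is uniform.

Put $m_b=\max\{pq_b^2,M^2\lambda^2/p\}$. Let $\mathcal A\in\mathcal G$ be the event that $\mathcal T$ holds and that, for every bin $b$ and every active $i\in\mathcal C_b$,
$$|\mathcal C_b|\le m_b,\qquad|Y_i|\ge\frac{pq_b}{8|\mathcal C_b|},\qquad\Sigma_i:=\frac1{|Y_i|}\sum_{j\in Y_i}\Phi_b(y'_j)\Phi_b(y'_j)^{\mathrm T}\succeq\tfrac12I.\tag{10}$$
We continue only on $\mathcal A$. There $|Y_i|\ge M/4$ and $\beta_i\le8\lambda/(pq_b)\le8/M$.

Set $\gamma_{ij}=\Phi_b(y_i)^{\mathrm T}\Sigma_i^{-1}\Phi_b(y'_j)$. For every polynomial $Q$ of degree at most $\ell$,
$$\frac1{|Y_i|}\sum_{j\in Y_i}\gamma_{ij}Q(y'_j)=Q(y_i),\qquad|\gamma_{ij}|\le2\kappa,\qquad\frac1{|Y_i|}\sum_{j\in Y_i}\gamma_{ij}^2\le2\kappa.\tag{11}$$
Redraw the picks independently, choosing $j\in Y_i$ with probability $(1-\beta_i+\beta_i\gamma_{ij})/|Y_i|$. These numbers sum to one by (11), and are nonnegative because $\kappa=O(L^2)$. No active row now picks itself, but by (11) its value has the same first $\ell$ moments as before.

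Complete the picks uniformly on $R_2$, respecting the labels, to obtain $\tilde\pi$. Put $z'=y'_{\tilde\pi}$.

**(c)** In each bin, refresh the group of entries $z'_i$ with $i\in R_2$. Also refresh each inactive candidate as a group of size one. The result is $\tilde z$.

*Step 3: the event $\mathcal A$ has probability at least $1-1/p$.* The event $\mathcal T$ fails with probability $O(p^{-3})$. By Lemma 2, we may condition on a permutation with $|F|\le2\lambda$.

The sets $\{i,\pi(i)\}$, $i\in R_1$, are disjoint. Thus $|\mathcal C_b|$ is a sum of independent indicators, with mean at most $pq_b^2/3+2\lambda q_b\le m_b/2$. Note that $m_b\ge M^2$. At least $p/3$ positions lie in $R_2\setminus\pi(R_1)$, so with high probability at least $pq_b/4$ of them fall in each dense bin. Chernoff bounds give this fact and the first two conditions in (10), except with probability $Cpe^{-cM}$.

Given the labels and pools, the values $y'_j$ in a pool are i.i.d. with law $\nu_b$. For $n$ independent isotropic vectors in $\mathbb R^{\ell+1}$ of squared norm at most $\kappa$, the sample second-moment matrix dominates $I/2$ except with probability $(\ell+1)e^{-n/(8\kappa)}$ [21]. With $n\ge M/4$, a union bound gives the last condition.

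*Step 4: the risk is almost preserved.* Hold $\Psi$ fixed. The polynomial $u\mapsto\mathbb E[\Psi(u_\pi)\mid\xi,\xi_\pi]$ is symmetric within each group refreshed in (a). By Lemma 6, operation (a) changes its value by at most $p^{-3}$. Restricting to $\mathcal A$ then increases the expectation by at most $p^{-3}$, because $\Psi\ge-p^{-3}$.

Let $\bar\Psi$ be the average of $\Psi$ over permutations within the groups of (c). These groups are exchangeable before (b), after (b) and after (c). We may therefore use $\bar\Psi$ in all three expectations.

By Lemma 6, $\bar\Psi$ is a polynomial of weighted degree at most $\ell$ in the entries on $R_1$ and the binwise power sums on $R_2$. Before (c), each such power sum equals the total for $y'$ in that bin, minus the contribution of the rows in $R_1$. Given $\mathcal G$, therefore, $\bar\Psi$ is a polynomial of degree at most $\ell$ in the independently picked values. Operation (b) preserves its conditional mean exactly.

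By Lemma 6 again, (c) changes $\bar\Psi$ by at most $p^{-3}$. Passing between $\Psi$ and $\mathcal R$ at both ends gives
$$\mathbb E[\mathcal R(y,y_\pi);\mathcal T]\ge\mathbb E[\mathcal R(y,\tilde z);\mathcal A]-5p^{-3}.\tag{12}$$

*Step 5: comparison with independence.* Put $K=CL^{18}\Lambda/s$. Since $\Lambda/s\le\sqrt2\,r/\Gamma$, we have $K\le Cr/L^2$. Let $P_0$ be the probability that $\mathcal A$ holds and $(y,\tilde z)\in\mathcal B$. We modify the construction three times in succession, obtaining probabilities $P_1,P_2,P_3$.

1. Make the picks uniform in their pools, and drop the last condition in (10). On $\mathcal A$, the likelihood ratio of the previous picks to the uniform picks has conditional second moment at most
$$\prod_i(1+2\kappa\beta_i^2)\le\exp(128\kappa H\lambda^2/p)\le e^K.$$
After this change, $\tilde\pi$ is independent of $(y,y')$ given the labels. So the entries of $z'$ are conditionally independent with their bin laws.

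2. In (c), draw fresh samples without conditioning on the summaries. The likelihood ratio for a group is the indicator that the summaries agree, divided by the probability of that summary. Its second moment is the number of summaries of positive probability. There are at most $H+HM^2\lambda^2/p$ groups, so the total second moment is at most $e^K$.

3. Do the same in (a). The same bound applies.

By the Cauchy–Schwarz inequality, $P_j\le e^{K/2}P_{j+1}^{1/2}$ for $j=0,1,2$.

After the third change, every entry of $\tilde z$ is a fresh draw from its bin. Indeed, it was either redrawn in (c) or taken from a position in $R_2$ redrawn in (a). Hence $P_3\le\mathbb E\varphi(\xi,\xi_\pi)$, where $\varphi$ is the probability of $\mathcal B$ when two label vectors are filled in independently. Lemma 2 gives $P_3\le e^K\mathbb Q(\mathcal B)^{1/4}$. Using (9) and $r\ge L^{20}$,
$$P_0\le e^K\,\mathbb Q(\mathcal B)^{1/32}\le1/L .$$

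The right side of (12) is therefore at least $(1-2/L)(1-1/p-1/L)s^2-5p^{-3}$. Removing the permutations that violate (A4) costs at most $e^{O(L)}e^{-\sqrt p/4}\le p^{-3}$, because $L\le p^{1/20}$. Averaging over $(\boldsymbol A_1,\boldsymbol y_1)$ and using $\mathbb Es^2=r/d$ completes the proof. ∎

### E. Lemmas

**Lemma 1.** *Fix a batch $S$ with $n\ge1$ true pairs and $n'$ false pairs, and let $\max\{\sigma,p^{-5}\}\le\tau\le4/\log p$. Let $\mathcal F$ be generated by $\boldsymbol A_1$, the noise, $\boldsymbol A_2x$ and the rows outside $S$. Let $\hat x$ be $\mathcal F$-measurable, and define $G$ by (2). Then*
$$\mathbb P\Big(\|x-\hat x\|\le2\tau,\ \ \|G/n-\Pi(x-\hat x)\|>\tau/8\Big)\le C\Big(\frac rn+\frac{rn'\tau}{n^2}\Big).$$

*Proof.* Let $\rho=\|x\|$, $e_1=x/\rho$ and $h=K_0\tau$. Write $x-\hat x=\hat v_1e_1+\hat v_2e_2$, where $e_2\perp e_1$ is an $\mathcal F$-measurable unit vector. For $i\in S$, decompose $a_i=\alpha_{i1}e_1+\alpha_{i2}e_2+a_i^\perp$.

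Given $\mathcal F$, the $\alpha_{i2}$ and $a_i^\perp$ are independent standard Gaussians in their respective spaces. Index the noise and the responses by the row that generated them. For $i\notin S$, put $\alpha_{i1}=a_i^{\mathrm T}e_1$ and add a dummy Gaussian $\alpha_{i2}$. The triples $(\alpha_{i1},\alpha_{i2},\epsilon_i)$ are then i.i.d.

The kernel term comparing row $i$ with the response of row $j$ is $R_{ij}(\hat v)$, where
$$R_{ij}(v)=\psi_h\big(\rho\alpha_{j1}+\epsilon_j-\rho\alpha_{i1}+\alpha_i^{\mathrm T}v\big).$$
Since $\hat v$ depends on the data, we bound all sums uniformly over $v\in V=[-2\tau,2\tau]^2$.

*True pairs.* We have $|\psi_h(t)|\le|t|$ and $|\psi_h(t)-t|\le|t|^3/h^2$. Summing over the true pairs, for every $v\in V$,
$$\Big\|\frac1n\sum\alpha_iR_{ii}(v)-v\Big\|\le\Big\|\frac1n\sum\alpha_i\epsilon_i\Big\|+3\tau\Big\|\frac1n\sum\alpha_i\alpha_i^{\mathrm T}-I\Big\|+\frac1{nh^2}\sum\|\alpha_i\|\big(|\epsilon_i|+3\tau\|\alpha_i\|\big)^3.$$
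The last term has mean $O(\tau/K_0^2)$. Fix $K_0$ so that this mean is at most $\tau/100$. By Chebyshev's inequality, the right side is at most $\tau/32$ except with probability $C/n$. Also $\mathbb E\sup_V\sum R_{ii}^2\le Cn\tau^2$.

*False pairs.* Fix $v\in V$, an integer $0\le l\le2$, and a monomial $Q$ of degree at most three. For $i\ne j$, put
$$X_{ij}=h\,Q(\alpha_i)\,\psi^{(l)}\big((\rho\alpha_{j1}+\epsilon_j-\rho\alpha_{i1}+\alpha_i^{\mathrm T}v)/h\big).$$
The variable $\rho\alpha_{j1}+\epsilon_j$ has bounded density, and $\psi^{(l)}\in L^2$. So $\mathbb EX_{ij}^2\le Ch^3$.

The function $\psi^{(l)}(\cdot/h)$ contains only frequencies of modulus between $1/h$ and $3/h$. Each of the two triples enters its argument through a Gaussian of variance at least $1/64$. By the Gaussian characteristic function, the conditional mean of $X_{ij}$ given either triple has $L^2$ norm at most $Ch^{-2}e^{-c/h^2}\le hp^{-10}$.

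It follows that $|\mathbb EX_{ij}X_{i'j'}|\le h^2p^{-20}$ unless $\{i,j\}=\{i',j'\}$. Any sum over $n''\le p^2$ false pairs therefore has second moment at most $Cn''\tau^3$.

For a smooth function $U$, the fundamental theorem of calculus in each variable gives
$$\sup_V|U|^2\le\frac C{|V|}\int_V\big(|U|^2+\tau^2\|\nabla U\|^2+\tau^4|\partial_1\partial_2U|^2\big).$$
Applying this to sums over false pairs, we obtain
$$\mathbb E\sup_V\Big\|\sum_{(i,j)}\alpha_iR_{ij}\Big\|^2+\sum_{i\in S}\mathbb E\sup_V\Big(\sum_{j}R_{ij}\Big)^2\le Cn'\tau^3.$$
So the false pairs contribute at most $\tau/32$ to $G/n$ through $e_1$ and $e_2$, except with probability $Cn'\tau/n^2$.

*The remaining directions.* Let $W_i$ be the sum of all the kernel terms of row $i$. Given $\mathcal F$ and the $\alpha_i$, the vector $\sum_iW_ia_i^\perp$ is a centred Gaussian with covariance at most $(\sum_iW_i^2)I$. On the event $\hat v\in V$, its projection by $\Pi$ thus has second moment at most $Cr(n\tau^2+n'\tau^3)$. By Markov's inequality, it contributes at most $\tau/32$ to $G/n$, except with the stated probability. ∎

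**Lemma 2.** *The permutation of Appendix B satisfies $f\le|F|\le2\lambda$ except with probability $2e^{-\sqrt p/4}$. Let $\xi,\xi'$ have i.i.d. entries from a common law on $H$ letters, with $\xi,\xi',\pi$ independent. Then, for every function $\varphi$ with values in $[0,1]$,*
$$\mathbb E\varphi(\xi,\xi_\pi)\le e^{CH\Lambda\log p}\big(\mathbb E\varphi(\xi,\xi')\big)^{1/4}.$$

*Proof.* Given $\pi$ on $R_1\setminus\{i\}$, row $i$ is fixed with probability $\lambda/(\lambda+N_i)$, where $N_i$ counts the unused positions in $R_2$. This probability lies in $[\lambda/p,3\lambda/p]$. So $F$ is stochastically between two i.i.d. Bernoulli subsets of $R_1$ with these parameters. Chernoff bounds give the first claim. We also get $\mathbb P(S\subseteq F)\le(3\lambda/p)^{|S|}$ for every $S\subseteq R_1$.

Let $\xi''$ equal $\xi$ on $F$ and $\xi'$ elsewhere. Let $\eta$ be the pair of histograms of $\xi_\pi$ on $R_1\setminus F$ and on $R_2$. Given $(\xi,F,\eta)$, the letters in these two sets are arranged uniformly and independently. Given $F$ alone, $\xi_\pi$ is i.i.d. Hence the likelihood ratio of $(\xi,F,\xi_\pi)$ to $(\xi,F,\xi'')$ is
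$$\frac{\mathbb P(\eta\mid\xi,F)}{\mathbb P(\eta\mid F)}\le\frac1{\mathbb P(\eta\mid F)}.$$
Its second moment under the second law is its mean under the first, which is at most $(p+1)^{2H}$.

Let $q_b$ denote the letter probabilities, which we may take to be positive. The likelihood ratio of $(\xi,\xi'')$ to $(\xi,\xi')$ is $\mathbb E_F\prod_{i\in F}\mathbf 1\{\xi_i=\xi'_i\}/q_{\xi_i}$. With $F'$ an independent copy of $F$, its second moment is
$$\mathbb EH^{|F\cap F'|}=\sum_{S\subseteq R_1}(H-1)^{|S|}\,\mathbb P(S\subseteq F)^2\le e^{3H\lambda^2/p}.$$
Apply the Cauchy–Schwarz inequality twice. ∎

**Lemma 3.** *Let $u'$, $u-u'$ and $y_\pi-u$ be independent vectors with i.i.d. centred Gaussian entries, independent of the permutation $\pi$ of Appendix B. Suppose $\operatorname{Var}(u_i)\le1$, and that the entries of $y_\pi-u$ have standard deviation $\bar s\in[1/p,2]$. Then $\iota=\log[P(y\mid u)/P(y\mid u')]$ satisfies*
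$$\mathbb E\iota_+^2\le C\Lambda^2\log^6p/\bar s^2.$$

*Proof.* Let $\phi_a$ be the $\mathcal N(0,a^2)$ density, and put $\Delta=\bar s/\log p$. Given $u$, draw $\xi_i\in\Delta\mathbb Z$ independently with probability proportional to $\phi_{\bar s/\sqrt2}(\xi_i-u_i)$. Then add independent $\mathcal N(0,\bar s^2/2)$ noise. We have
$$\phi_{\bar s/\sqrt2}(\xi_i-u_i)\,\phi_{\bar s/\sqrt2}(t-\xi_i)=\phi_{\bar s}(t-u_i)\,\phi_{\bar s/2}\big(\xi_i-(u_i+t)/2\big).$$
By Poisson summation, $\Delta\sum_{g\in\Delta\mathbb Z}\phi_a(g-t)=1+O(e^{-c\log^2p})$, uniformly in $t$ and $a\ge\bar s/2$.

Clip each $\xi_i$ to the grid points in $[-\log p,\log p]$, which changes it with probability $O(e^{-c\log^2p})$. After permuting, this two-stage procedure reproduces the law of $(u,y)$ within total variation $p^{-10}$. It uses $H\le3\log^2p/\bar s$ letters.

In the two-stage model, $u$ and $y$ are generated independently from their letters. By Lemma 2, there is a density $Q$ such that, for every event $E$,
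$$\mathbb P((u,y)\in E)\le p^{-10}+e^K(P_u\otimes Q)(E)^{1/4},\qquad K=C\Lambda\log^3p/\bar s .$$
The event $P(y\mid u)>e^{4K}p^{40}Q(y)$ has product measure at most $e^{-4K}p^{-40}$, so its probability is at most $2p^{-10}$. By Markov's inequality, $Q(y)>p^{10}P(y\mid u')$ has probability at most $p^{-10}$. Thus
$$\mathbb P(\iota>4K+50\log p)\le3p^{-10}.$$
Data processing for the $\chi^2$ divergence, applied to the unpermuted Gaussian channel, gives $\mathbb Ee^\iota\le(1+\bar s^{-2})^p\le e^{3p\log p}$. Hence $\mathbb P(\iota>3p\log p+t)\le e^{-t}$. Integrating the two tail bounds proves the lemma. ∎

**Lemma 4.** *Let $B$ be a $p\times n$ standard Gaussian matrix, and let $\omega$ be uniform on the unit sphere of $\mathbb R^n$. Let $U$ be a probability density relative to the standard Gaussian measure $\gamma$ on $\mathbb R^p$. The law with density $\mathbb E_\omega U(B\omega)$ relative to the law of $B$ has relative entropy at most*
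$$C+\frac Cn\int U(\log U)_+^2\,d\gamma .$$

*Proof.* First suppose $U\le e^a$. For standard Gaussian vectors $X,X'$ with coordinatewise correlation $\varrho$, hypercontractivity [22] gives
$$\mathbb E\,U(X)U(X')\le\|U\|_{1+|\varrho|}^2\le e^{2a|\varrho|}.$$
So the density in the statement has second moment at most $\mathbb Ee^{2a|\langle\omega,\omega'\rangle|}\le2e^{2a^2/n}$, where $\omega'$ is an independent copy of $\omega$. Its relative entropy is at most $\log2+2a^2/n$.

In general, split $U\,d\gamma$ according to the value $j\ge0$ of $\lceil(\log U)_+\rceil$, and let $w_j$ be the masses of the pieces. The $j$-th normalized piece has density at most $e^j/w_j$. By convexity, the relative entropy is at most
$$\log2+\frac2n\sum_jw_j\big(j+\log(1/w_j)\big)^2.$$
Treating $w_j\ge e^{-j}$ and $w_j<e^{-j}$ separately gives $\sum_jw_j\log^2(1/w_j)\le C+\sum_jw_jj^2$. The claim follows. ∎

**Lemma 5.** *In the setting of Appendix D, $\mathcal R(y,z)\le e^{O(L)}$ for $z\in[-T,T]^p$. There is an $\ell=O(L)$ such that, on every cube of side at most $s/6$ in $[-T,T]^p$, the function $\mathcal R(y,\cdot)$ is within $p^{-3}$ of a polynomial of degree at most $\ell$.*

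*Proof.* Put $q=2D$. Expanding the squared loss expresses $\mathcal R(y,z)$ as a sum of $e^{O(L)}$ terms
$$\Upsilon(z_I)=\mathbb E[W(A_I)\chi(x)\mid z_I].$$
Here $A_I$ is a submatrix of $q$ rows, $|\chi|\le1$, and the Gaussian $L^2$ norm satisfies $\|W\|_2\le e^{O(L)}$. The conditional law is that of (8).

Let $\phi$ be the standard Gaussian density on $\mathbb R^q$, and put $U=\Upsilon\phi$. Its Fourier transform is $\hat U(t)=\mathbb E[W(A_I)\chi(x)e^{i\langle t,A_Ix\rangle}]$, with $A_I$ Gaussian and independent of $x$. The Cauchy–Schwarz inequality in $A_I$ gives
$$|\hat U(t)|^2\le\|W\|_2^2\;\mathbb E\,e^{-\|t\|^2\|x-x'\|^2/2},$$
where $x'$ is a conditionally independent copy of $x$.

Now $\|x-x'\|^2=4s^2Z$ with $Z\sim\mathrm{Beta}(a,a)$ and $a=(r-1)/2$. For an integer $j\le a/2$,
$$\mathbb EZ^{-j}=\prod_{i=1}^j\frac{2a-i}{a-i}\le3^j.$$
Using $e^{-u}\le(j/u)^j$, we obtain
$$|\hat U(t)|\le\|W\|_2\min\{1,(\Omega/\|t\|)^j\},\qquad\Omega=\sqrt{2j}/s\le\sqrt d .$$

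Take $j=\ell_0+q+1$, where $q<\ell_0=O(L)$. This is allowed because $r\ge L^{20}$. Fourier inversion bounds $|U|$ by $\|W\|_2\Omega^q$, and bounds its directional derivatives of order $\ell_0$ by $\|W\|_2\Omega^{q+\ell_0}$.

These bounds hold at every $z_I$. For bounded continuous $W$, this follows because (8) makes $\Upsilon$ continuous. The bound on $|U|$ with $\chi=1$ then shows that the law of $A_I$ in (8) has a square-integrable density relative to the Gaussian law. So the inversion formula extends to every $W\in L^2$.

Expand $U$ about the centre of the cube through degree $\ell_0-1$. Since $\Omega\sqrt q\le2\ell_0/s$, the Taylor remainder is at most
$$\|W\|_2\,\Omega^q\,\frac{(\ell_0/6)^{\ell_0}}{\ell_0!}\le e^{O(L)}2^{-\ell_0}.$$
The entire function $1/\phi$ is bounded by $e^{O(L)}$ when all its complex coordinates have modulus at most $T+1$. By Cauchy's estimate along lines through the centre, its Taylor remainder is also at most $e^{O(L)}2^{-\ell_0}$.

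Multiply the two Taylor polynomials and sum over all terms. The total error is $e^{O(L)}2^{-\ell_0}$, with an implied constant independent of $\ell_0$. Choose $\ell_0=\lceil CL\rceil$ and $\ell=2\ell_0$. ∎

**Lemma 6.** *Let $P$ be a polynomial of degree at most $\ell=O(L)$, bounded by $e^{O(L)}$ on $[-1,1]^p$ and symmetric within each of some disjoint groups of coordinates. Then $P$ is a polynomial of weighted degree at most $\ell$ in the ungrouped coordinates and the power sums of the groups, where the $j$-th power sum has weight $j$. Changing the grouped coordinates without changing their summaries alters $P$ by at most $p^{-3}$.*

*Proof.* Markov's polynomial inequality, $\sup|\partial_iP|\le\ell^2\sup|P|$, bounds each coefficient by $\ell^{2\ell}e^{O(L)}$. There are at most $(p+1)^\ell$ monomials, so the absolute values of the coefficients sum to $e^{O(L^2)}$.

Average each monomial over permutations within the groups. In each group, use the identity
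$$\sum_{i_1,\dots,i_n\text{ distinct}}\ \prod_{t=1}^nu_{i_t}^{\alpha_t}=\sum_{\varsigma\in\mathfrak S_n}\operatorname{sgn}(\varsigma)\prod_{\text{cycles }O\text{ of }\varsigma}\ \sum_iu_i^{\sum_{t\in O}\alpha_t}.$$
This proves the first claim. It expresses $P$ as a combination of products of at most $\ell$ factors, each of modulus at most $p$, with total absolute coefficient $e^{O(L^2)}$. Preserving the summaries moves each factor by at most $e^{-L^3}$. So $P$ changes by at most $e^{O(L^2)-L^3}\le p^{-3}$. ∎
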